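# Hidden cell assemblies and the optimality of lognormal firing rates in dense random networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: Koulakov, Hromadka and Zador proposed a multiplicative Hebbian rule to account for lognormal firing rates in cortex. Here we show that their rule gives the essentially unique solution of an optimization problem. We hide a weakly connected assembly of about $N^{1/2+\delta}$ cells, $0<\delta<1/2$, in a dense directed random network of $N$ neurons. Each neuron may compute anything from its incoming synapses and the past signals of all cells, and may broadcast $N^\delta/\ln^2N$ bits in total. The task is to maximize the mean rate of the assembly at fixed cost $\sum_i f_i^q$, where $q\ge2$. We treat any fixed number of rounds, and also polynomially many rounds when the signal-to-noise ratio $\lambda$ is below $1/e$. In both cases a tuned, epoch-by-epoch version of the Hebbian rule is asymptotically optimal, and every asymptotically optimal network has asymptotically the same rates. These rates are lognormal. The threshold is sharp: for $\lambda<1/e$ no such network finds the assembly, whereas for $\lambda>1/e$ the Hebbian rule finds it exactly.

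## Introduction

The distribution of firing rates in a circuit is a clue to what the circuit is for. A familiar example comes from efficient coding. A neuron that maximizes the entropy of its output at a fixed mean rate should have exponentially distributed rates (Levy and Baxter, 1996).

Across cortical populations a different shape is found. Firing rates (Hromadka et al., 2008) and synaptic weights (Song et al., 2005) are close to lognormal (see Buzsáki and Mizuseki, 2014). Koulakov et al. (2008) showed that a multiplicative Hebbian rule can generate both distributions when two of its exponents sum to slightly less than one. Other mechanisms have since been found (Roxin et al., 2011; Scheler, 2017). These models explain how the distribution can arise, but they do not show that any task requires it.

We consider one such task. Cortex contains groups of cells that connect to one another more often than chance (Perin et al., 2011). A member of a weak group cannot recognize its membership from its own synapses, so the network must discover the group collectively. Statisticians know this as the hidden community problem. The message-passing algorithm for it uses an exponential nonlinearity and has a threshold at signal-to-noise ratio $1/e$ (Deshpande and Montanari, 2015; Hajek et al., 2018). We observe that the rule of Koulakov et al., suitably tuned and applied in epochs, carries out this algorithm.

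Two questions follow. Could a network with more elaborate neurons, other plasticity rules or much more time do better? Could a network do equally well with another distribution of rates? We prove that both answers are negative, for dense random connectivity, a power-law cost of firing, and the communication budget and two regimes defined below.

## Methods

### Connectivity with a hidden assembly

Fix $s\in(0,1)$, $\delta\in(0,1/2)$ and $\lambda>0$, and put
$$k=N^{1/2+\delta},\qquad \mu=\sqrt{\lambda N}/k .$$
Each of $N$ neurons joins the assembly $S$ independently with probability $k/N$. We write $C_{ij}=1$ if there is a synapse from $j$ to $i$, and $C_{ij}=0$ otherwise. Given $S$, all $N^2$ entries are independent, with
$$P(C_{ij}=1)=s+\mu\sqrt{s(1-s)}\;1\{i,j\in S\}. \tag{1}$$
The in-degree of a member is thus raised by about $\sqrt\lambda$ standard deviations.

For a vector $f$ we write
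$$\langle f\rangle=\frac1N\sum_i f_i,\qquad \langle f\rangle_S=\frac1k\sum_{i\in S}f_i,\qquad \|f\|_q=\langle|f|^q\rangle^{1/q}.$$
Limits of random quantities are limits in probability as $N\to\infty$.

### Admissible networks

A network operates in rounds. In round $t$ all neurons simultaneously emit words of $r_t\ge1$ bits. The word of neuron $i$ is an arbitrary, possibly randomized, function of row $i$ of $C$ and of all words from earlier rounds. The network is *admissible* if the lengths are fixed in advance and
$$\sum_t r_t\le r:=N^\delta/\ln^2N. \tag{2}$$
The list of all words is the *record*. The *output* $f\in\mathbb R^N$ is any function of the record.

A one-bit word can be read as the presence or absence of a spike. The definition allows arbitrary dendritic computation, unlimited memory, and any plasticity rule driven by the postsynaptic cell and the emitted signals.

Fix $q\ge2$. The task is to produce rates $f\ge0$ with $\|f\|_q=1$ that maximize $\langle f\rangle_S$.

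### The Hebbian network

The rule of Koulakov et al. is
$$\dot W_{ij}=\varepsilon_1f_i^\alpha W_{ij}^\beta f_j^\gamma-\varepsilon_2W_{ij}.$$
We apply it in epochs. During an epoch the presynaptic rates are held at their previous values $f^t_j$. Each neuron moves to the positive equilibrium of its own synapses and rate:
$$W_{ij}\propto C_{ij}\,(f_i^{t+1})^{\frac{\alpha}{1-\beta}}(f_j^t)^{\frac{\gamma}{1-\beta}},\qquad f_i^{t+1}=\sum_jW_{ij}f_j^t. \tag{3}$$

Fix $\beta\in(0,1)$ and $\gamma\ge0$ with $q=2+\gamma/(1-\beta)$, and put $y=f^{q-1}$. We solve (3), set the common constant homeostatically, and impose a floor and a ceiling:
$$y_i^{t+1}=\left[\left(\frac{\sum_jC_{ij}y_j^t}{s\sum_jy_j^t}\right)^{p}\,\right]_{1/B}^{B},\qquad y^0_i=1,\qquad p=\frac{1-\beta+\gamma}{1-\alpha-\beta}. \tag{4}$$
The brackets clip to $[1/B,B]$, where $B=\exp(\ln^{2/3}N)$. We choose $\alpha$ so that
$$p=\sqrt{\kappa sN/(1-s)}$$
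for a constant *gain* $\kappa>0$. Hence $\alpha+\beta\to1$, the limit singled out by Koulakov et al.

We run at most $T_*=\lceil\ln\ln N\rceil$ epochs. For large $N$ the map (4) is $N$-Lipschitz in the Euclidean norm (Supplementary material 2). Broadcasting each $y_i^t$ to accuracy $N^{-T_*-2}$ therefore changes the result by at most $1/N$, and uses $O(T_*^2\ln N)$ bits per neuron. The Hebbian network is thus admissible, with one round per epoch. We absorb this rounding into the error terms.

### Two regimes

Let $u_0=0$ and $u_{t+1}=\lambda e^{u_t}$.

* **Regime A.** The value of $\lambda$ is arbitrary. Every network, including the Hebbian one, has a fixed number $T\ge1$ of rounds. Put $u=u_T$ and $u^-=u_{T-1}$.
* **Regime B.** Here $\lambda<1/e$, and the number of rounds is limited only by (2). The Hebbian network runs for $T_*$ epochs. Put $u=u^-=\lim_t u_t$, which is the root of $u=\lambda e^u$ in $(0,1)$.

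In both regimes, $v=y/\langle y\rangle$ denotes the final state of the Hebbian network with gain $\kappa=\lambda$. Its rate vector is $f^*\propto v^{1/(q-1)}$, scaled so that $\|f^*\|_q=1$.

## Results

### The Hebbian network yields lognormal rates and weights

**Proposition 1.** *In either regime,*
$$\langle v^2\rangle\to e^u,\qquad \langle v\rangle_S\to e^u,$$
*and the empirical distribution of $\ln v_i$ tends to the normal law with mean $-u/2$ and variance $u$. The logarithms of the nonzero weights (3), after subtraction of a common constant, have an empirical distribution that tends to the centered normal law with variance $\big(u+(q-2)^2u^-\big)/(q-1)^2$.*

The recursion for $u_t$ is the one found by Deshpande and Montanari (2015). Supplementary material 2 proves that it governs (4).

### No admissible network does better

**Theorem 1.** *In either regime and for every $\epsilon>0$, the output of any admissible network satisfies*
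$$P\Big(\langle f\rangle_S>(e^{u/2}+\epsilon)\|f\|_2\Big)\to0 .$$
*The convergence is uniform over networks. It also holds when the budget $r$ is doubled.*

This is the main technical result, and it is proved in Supplementary material 1. By Proposition 1, the vector $v$ attains the bound. As a consequence, $v$ contains everything that an admissible network can learn about the membership of individual cells.

**Theorem 2.** *In either regime, run any admissible network alongside the Hebbian network. If $f$ is a function of the joint record and $\|f\|_2\le1$, then*
$$\langle f\rangle_S=\langle fv\rangle+o(1). \tag{5}$$
*Moreover,*
$$\frac1N\sum_i\Big|\frac Nk\,P(i\in S\mid\text{joint record})-v_i\Big|\to0. \tag{6}$$

*Proof.* The combined network uses at most $2r$ bits per neuron, and in regime A it still has $T$ rounds. Apply Theorem 1 to the outputs $v\pm\epsilon f$:
$$\langle v\rangle_S\pm\epsilon\langle f\rangle_S\le e^{u/2}\|v\pm\epsilon f\|_2+o(1)\le\tfrac12e^u+\tfrac12\|v\pm\epsilon f\|_2^2+o(1).$$
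Expanding the square and using Proposition 1 gives $|\langle f\rangle_S-\langle fv\rangle|\le\epsilon/2+o(1)$. Since $\epsilon$ is arbitrary, (5) follows.

For (6), let $f_i$ be the sign of the $i$th difference. The left side of (6) is then the conditional expectation of $\langle f\rangle_S-\langle fv\rangle$. This variable tends to zero by (5). It is bounded in absolute value by $|S|/k+1$, which is uniformly integrable. ∎

### Optimal networks must have lognormal firing rates

**Theorem 3.** *In either regime and for every $q\ge2$, the Hebbian network achieves $\langle f^*\rangle_S\to e^{u/(2(q-1))}$. Every admissible network with rates $f\ge0$, $\|f\|_q=1$, satisfies*
$$\langle f\rangle_S\le e^{\frac{u}{2(q-1)}}\Big(1-\frac{2^{1-q}}{q}\,\|f-f^*\|_q^q\Big)+o(1). \tag{7}$$
*Hence any admissible network that asymptotically attains the optimum has $\|f-f^*\|_q\to0$. Its empirical rate distribution tends to a lognormal law whose logarithm has standard deviation*
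$$\sigma=\frac{\sqrt u}{q-1}.$$

*Proof.* Let $q'=q/(q-1)\le2$. By Proposition 1, the empirical law of $v$ converges together with its second moment. Therefore
$$\langle f^*v\rangle=\|v\|_{q'}\to e^{u/(2(q-1))}.$$
Since $q\ge2$, both $f$ and $f^*$ have 2-norm at most one, and (5) applies to them. This proves the first claim.

Clarkson's inequality gives $\|\tfrac{f+f^*}2\|_q^q+\|\tfrac{f-f^*}2\|_q^q\le1$. Combining it with Hölder's inequality,
$$\frac12\left(\frac{\langle fv\rangle}{\|v\|_{q'}}+1\right)\le\Big\|\frac{f+f^*}2\Big\|_q\le1-\frac{\|f-f^*\|_q^q}{q\,2^q}.$$
Together with (5), this is (7). Finally, $\ln f_i^*$ equals $(\ln v_i)/(q-1)$ plus a constant, so Proposition 1 gives the limiting law. ∎

Thus optimality fixes the whole rate vector asymptotically, whatever the mechanism that produces it.

### One gain finds every assembly above the threshold

**Theorem 4.**

1. *If $\lambda<1/e$, any set of at most $2k$ neurons named by an admissible network contains only $o(k)$ members of $S$.*
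2. *If $\lambda>1/e$, run the Hebbian network with $\kappa=1/e$. With probability tending to one, from epoch $O(\log^*N)$ through epoch $T_*$, the neurons at the ceiling are exactly the members of $S$.*

Here $\log^*$ is the iterated logarithm. For part 1, apply Theorem 1 in regime B to the indicator of the set, whose 2-norm is at most $\sqrt{2k/N}\to0$. Part 2 is proved in Supplementary material 2. Its gain depends on neither the size nor the strength of the assembly.

### Experimental predictions

For an optimal network, apply (5) to $\psi(f_i)$, with $\psi$ bounded and Lipschitz. It shows that the rate distribution within the assembly is the population distribution weighted by $f^{q-1}$. The log-rates of members are therefore normal with the same width $\sigma$, and their mean is higher by $(q-1)\sigma^2$.

For the Hebbian network in regime B, equation (3) gives a second estimate of $q$. The dendritic factor of the weights has logarithmic width $\sigma$, and the axonal factor has width $(q-2)\sigma$. The two estimates should agree.

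## Discussion

### Earlier limits on finding hidden communities

The threshold $1/e$ was known to be optimal within several classes of algorithms. Deshpande and Montanari (2015) and Hajek et al. (2018) treated local algorithms on locally tree-like graphs. The $\log^*N$ recovery time is due to the latter. Sohn and Wein (2025) established the threshold for low-degree polynomials. Related optimality results for message passing concern first-order methods with a bounded number of steps (Celentano et al., 2020) and polynomials of higher degree (Fu et al., 2026).

Our admissible networks are the protocols of the broadcast congested clique. In that model Chen and Grossman (2019) proved a polynomial round lower bound for directed planted cliques of size $N^{1/4-\epsilon}$.

None of these results gives the sharp threshold against arbitrary messages exchanged for polynomially many rounds. Theorem 1 does so for the model (1), without any hardness conjecture. It also gives the exact optimal performance, and this exactness is what forces the lognormal law.

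### Limits of the present result

We assume independent directed connections, so the excess of reciprocal connections in cortex is not modeled. Neurons have direct access only to their incoming synapses. The Hebbian rule is tuned and applied in epochs, and we make no claim about its continuous-time form.

Theorem 3 needs a power-law cost, although Theorem 2 involves no cost. Lognormal weights are proved for the Hebbian network only. We do not treat assemblies of size $O(\sqrt N)$, or growing numbers of rounds at $\lambda=1/e$. The budget (2) is probably not the largest possible.

### Conclusions

In this model the lognormal distribution has a functional explanation. The Hebbian rule computes each neuron's probability of belonging to a hidden assembly, and these probabilities are lognormally distributed. No admissible network can refine them, and optimal rates must be a power of them.

---

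# Supplementary material 1

## The limit on admissible networks

### 1. Introduction

This note proves Theorem 1 by an induction over rounds. Section 2 defines an inequality, called regularity, that limits what a neuron has revealed about its membership. Section 3 shows that regularity keeps the posterior of $S$ spread out. Sections 4 and 5 derive two properties of spread measures. Section 6 uses them to show that regularity survives another round, and Section 7 completes the induction.

Round-by-round control of truncated likelihood ratios follows the approach of Simchowitz et al. (2018) to matrix–vector queries. The tilt in Section 5 is related to the reweightings of Barak et al. (2017) and the decompositions of Eldan (2020). The auxiliary set used there is a coupling of the Edwards–Sokal (1988) type.

Put $\pi=k/N$ and $n=k^2/N=N^{2\delta}$, so that $\mu^2=\lambda/n$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $1_S$ for the indicator of $S$. All statements are for large $N$. Constants and $o(1)$ terms depend only on fixed parameters, never on the network or the measure.

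We use the entropy inequality
$$E_\rho F\le \mathrm{KL}(\rho\|\nu)+\ln E_\nu e^F. \tag{8}$$

### 2. Likelihoods and regular sets

By conditioning on its random seeds, we may assume that the network is deterministic, with budget $2r$. Now flip each emitted bit independently with probability $N^{-3}$. The probability of any flip is at most $1/N$, so it suffices to study this noisy network.

The probability of a full or partial record $\tau$ factorizes over the rows $C_i$:
$$P(\tau\mid C)=\prod_iA_i^\tau(C_i),\qquad e^{-\ell}\le A_i^\tau\le1,\qquad \ell=6r\ln N=\frac{6\sqrt n}{\ln N}.$$

For a row $c\in\{0,1\}^N$ put $X_j=(c_j-s)/\sqrt{s(1-s)}$. Let $P_0$ be the product Bernoulli($s$) law. For $w\in[0,4\mu]^N$, let $P_w$ have density $\prod_j(1+w_jX_j)$ with respect to $P_0$. By (1), rows in $S$ have law $P_{\mu1_S}$ and the other rows have law $P_0$.

For $A:\{0,1\}^N\to[e^{-\ell},1]$ define
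$$g_A(w)=E_wA/E_0A,$$
and write $g_i$ when $A=A_i^\tau$.

Let $Q$ be the law of $\tau$ when all rows have law $P_0$. If row $i$ instead has law $P_{w_i}$, the likelihood ratio of $\tau$ is $\prod_ig_i(w_i)$. Hence, for any deterministic $w_1,\dots,w_N$,
$$E_Q\prod_ig_i(w_i)=1. \tag{9}$$
In particular, the likelihood ratio given $S$ is $L_S=\prod_{i\in S}g_i(\mu1_S)$. Let $L$ be its average over the prior of $S$.

**Definition.** Let $a\ge0$. A set $S$ is *$a$-regular for $A$* if
$$g_A(\mu1_S)^m\le e^{\binom m2a}\,g_A(m\mu1_S)\qquad\text{for }m=2,3. \tag{10}$$
It is *$a$-regular for $\tau$* if it is $a$-regular for every $A_i^\tau$.

### 3. The regular part of the posterior is spread

For a measure $\nu$ on sets, write $\nu[D]=\nu\{S:D\subseteq S\}$.

**Definition.** The measure $\nu$ is *$(a,K)$-spread* if, for all $d\ge0$,
$$\sum_{|D|=d}\nu[D]^2\le e^{Kn}\frac{(ne^a)^d}{d!},\qquad \sum_{|D|=d}\nu[D]^3\le e^{Kn}\frac{(n\pi e^{3a})^d}{d!}. \tag{11}$$

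**Lemma 1.** *Fix $a\ge0$. Let $\nu_\tau$ be the posterior of $S$ given $\tau$, restricted to $a$-regular sets and not renormalized. With probability at least $1-(2N+3)e^{-n}$, the measure $\nu_\tau$ is $(a,\,3e^{3a}+3)$-spread.*

*Proof.* Take $m\in\{2,3\}$ and sets $S_1,\dots,S_m$. Let $m_i$ be the number of them that contain $i$. If all the sets are regular and $m_i\ge1$, the arithmetic–geometric mean inequality and (10) give
$$\prod_{l:\,i\in S_l}g_i(\mu1_{S_l})\le e^{\binom{m_i}2a}\,\frac1{m_i}\sum_{l:\,i\in S_l}g_i(m_i\mu1_{S_l}).$$
Multiply over $i$, expand the product and apply (9) to each term:
$$E_Q\prod_{l\le m}L_{S_l}1\{S_l\text{ regular}\}\le\prod_ie^{\binom{m_i}2a}.$$

Let $\Psi_D$ be the prior average of $L_S1\{S\text{ regular},\ D\subseteq S\}$. Average the last inequality over independent prior samples $S_l$, with the indicator that all of them contain $D$. Each $i\in D$ contributes the factor $\pi^me^{\binom m2a}$. Each other $i$ contributes at most $1+3\pi^2e^{3a}$. Since $N\pi^2=n$,
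$$E_Q\sum_{|D|=d}\Psi_D^m\le e^{3e^{3a}n}\,\frac{\big(n\pi^{m-2}e^{\binom m2a}\big)^d}{d!}.$$

The true law of $\tau$ is $L\cdot Q$, and $\nu_\tau[D]=\Psi_D/L$. Therefore $P(L<e^{-n})\le e^{-n}$, and
$$E\Big[1\{L\ge e^{-n}\}\sum_{|D|=d}\nu_\tau[D]^m\Big]\le e^{2n}\,E_Q\sum_{|D|=d}\Psi_D^m.$$
Apply Markov's inequality with the factor $e^n$ to each of the $2(N+1)$ pairs $(m,d)$. ∎

### 4. Linear statistics of a spread measure

**Lemma 2.** *Fix $a,K\ge0$ and $\epsilon,M>0$. If $\nu$ is $(a,K)$-spread and $|b|=1$, then*
$$\nu\big\{b\cdot1_S>(e^{a/2}+\epsilon)\sqrt n\big\}\le e^{-Mn}.$$

*Proof.* We may assume $b\ge0$. Let $M_1$ be a large constant and $\eta=\epsilon/(4M_1)$. The set $\mathcal H=\{j:b_j>\eta/\sqrt n\}$ has at most $n/\eta^2$ elements.

Put $d'=\lceil\epsilon^2n/9\rceil$. Hölder's inequality and the second bound in (11) give
$$\nu\{|S\cap\mathcal H|\ge d'\}\le\sum_{D\subseteq\mathcal H,\ |D|=d'}\nu[D]\le2^{2|\mathcal H|/3}\big(e^{Kn+e^{3a}n}\,\pi^{d'}\big)^{1/3}.$$
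Since $\pi\to0$, this is at most $\frac12e^{-Mn}$ for any fixed $M_1$. Outside this event, the coordinates in $\mathcal H$ contribute at most $|S\cap\mathcal H|^{1/2}\le\epsilon\sqrt n/3$ to $b\cdot1_S$.

Next put $d=\lceil M_1n\rceil$ and
$$Y(S)=d!\sum_{D\subseteq S\setminus\mathcal H,\ |D|=d}\ \prod_{j\in D}b_j.$$
Suppose that $\sum_{j\in S\setminus\mathcal H}b_j\ge(e^{a/2}+2\epsilon/3)\sqrt n$. Removing up to $d$ terms lowers this sum by at most $d\eta/\sqrt n\le\epsilon\sqrt n/3$. Choosing $d$ distinct indices one at a time therefore gives
$$Y(S)\ge\big((e^{a/2}+\epsilon/3)\sqrt n\big)^d.$$
On the other hand, Cauchy–Schwarz and the first bound in (11) give $\int Y\,d\nu\le e^{Kn/2}(ne^a)^{d/2}$. The supposed event thus has measure at most
$$e^{Kn/2}\big(1+\epsilon e^{-a/2}/3\big)^{-d}.$$
This is at most $\frac12e^{-Mn}$ when $M_1$ is large enough. ∎

### 5. A tilt that concentrates the overlap

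**Lemma 3.** *Fix $a,K\ge0$, and let $\nu$ be an $(a,K)$-spread probability measure. There is a probability measure $\tilde\nu$ with the same support such that $z=E_{\tilde\nu}1_S$ and $\xi=1_S-z$ satisfy*
$$|z|\le(e^{a/2}+o(1))\sqrt n,\qquad |E_{\tilde\nu}\,\xi^{\otimes d}|^2\le c_1\,d!\,(n\ln N)^{d/2}\quad\text{for all }d\ge1. \tag{12}$$

*Proof.* Let $z$ maximize
$$F(b)=\ln E_\nu e^{b\cdot1_S}-|b|^2/2,$$
and let $\tilde\nu\propto e^{z\cdot1_S}\nu$. Stationarity gives $z=E_{\tilde\nu}1_S$. The inequalities $F(z+b)\le F(z)$ and $F(z)\ge F(0)=0$ give
$$E_{\tilde\nu}e^{b\cdot\xi}\le e^{|b|^2/2}\ \text{ for all }b,\qquad \tilde\nu(S)\le e^{z\cdot1_S-|z|^2/2}\,\nu(S). \tag{13}$$
From (8) and the first of these bounds, with $b=E_\rho\xi$,
$$|E_\rho\xi|^2\le2\,\mathrm{KL}(\rho\|\tilde\nu)\quad\text{for every probability measure }\rho. \tag{14}$$

*The size of the mean.* By (13), $\mathrm{KL}(\tilde\nu\|\nu)\le|z|^2/2$. Apply (8) to the function $2|S\cap S'|$ of two independent samples:
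$$2|z|^2\le|z|^2+\ln E_{\nu\otimes\nu}e^{2|S\cap S'|}=|z|^2+\ln\sum_D(e^2-1)^{|D|}\nu[D]^2.$$
With (11), this gives $|z|^2=O(n)$.

Assume $z\ne0$. By (13), the event $|z\cdot\xi|\le2|z|$ has $\tilde\nu$-probability at least $1/2$, and $\tilde\nu\le e^{O(n)}\nu$ on this event. Hence
$$\nu\big\{(z/|z|)\cdot1_S\ge|z|-2\big\}\ge e^{-O(n)}.$$
Lemma 2 now yields the first bound in (12).

*The overlap.* Put $\theta=(n\ln N)^{-1/2}$ and $\Lambda=\ln E_{\tilde\nu\otimes\tilde\nu}e^{\theta\xi\cdot\xi'}$. Jensen's inequality gives $\Lambda\ge0$. Define
$$\rho=e^{\theta\xi\cdot\xi'-\Lambda}\,\tilde\nu\otimes\tilde\nu,\qquad V=E_\rho\,\xi\cdot\xi'.$$
Then $\mathrm{KL}(\rho\|\tilde\nu\otimes\tilde\nu)=\theta V-\Lambda$, so both this divergence and $\Lambda$ are at most $\theta V$.

Draw $(S,S')$ from $\rho$. Form $D$ by keeping each element of $S\cap S'$ independently with probability $1-e^{-\theta}$. The joint law of $(D,S,S')$ is proportional to
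$$(e^\theta-1)^{|D|}\;\big[\tilde\nu(S)e^{-\theta z\cdot1_S}1\{D\subseteq S\}\big]\;\big[\tilde\nu(S')e^{-\theta z\cdot1_{S'}}1\{D\subseteq S'\}\big].$$
Given $D$, the sets $S$ and $S'$ are therefore independent with a common law $\rho_D$. By (14) and the chain rule for relative entropy,
$$V=E|E_{\rho_D}\xi|^2\le2E\,\mathrm{KL}(\rho_D\|\tilde\nu)=\mathrm{KL}(\rho\|\tilde\nu\otimes\tilde\nu)+I(D;S,S')\le\theta V+H(D),$$
where $I$ is mutual information and $H$ is entropy.

Since $\sum_DN^{-|D|}\le e$, we have $H(D)\le1+E|D|\ln N$. Also,
$$E|D|\le\theta\,E_\rho|S\cap S'|=\theta\,E|z+E_{\rho_D}\xi|^2\le2\theta(|z|^2+V).$$
Because $\theta\ln N\to0$, these inequalities give $V=O(1+\theta n\ln N)$. Hence $\Lambda\le\theta V=O(1)$. Finally,
$$e^\Lambda=\sum_{d\ge0}\frac{\theta^d}{d!}\,|E_{\tilde\nu}\,\xi^{\otimes d}|^2.$$
Every term is nonnegative, so every term is $O(1)$. ∎

### 6. What one neuron can report

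**Lemma 4.** *Fix $a,K\ge0$ and $a'>\lambda e^a$. Let $\nu$ be $(a,K)$-spread, and let $A:\{0,1\}^N\to[e^{-\ell},1]$. Then*
$$\nu\{S\text{ is not }a'\text{-regular for }A\}<e^{-n}.$$

*Proof.* Suppose the contrary. Restrict $\nu$ to the irregular sets and normalize. The result is an $(a,K+3)$-spread probability measure. Take $\tilde\nu$, $z$ and $\xi$ from Lemma 3 for this measure, and write $g=g_A$ and $w=\mu z$. Then
$$w\in[0,\mu]^N,\qquad |w|^2\le\lambda e^a+o(1).$$
We will find a regular set in the support of $\tilde\nu$.

*Derivatives of $g$.* We use the general hypercontractivity theorem (O'Donnell, 2014, Chapter 10) in the following form. Consider a product of two-point spaces in which every atom has probability at least $\omega$. For $\ell>2$, the Fourier coefficients of any function $A$ satisfy
$$\sum_D(\omega/\ell)^{|D|}\hat A(D)^2\le\|A\|^2_{\ell/(\ell-1)}.$$

Apply this under $P_x$, for $x\in[0,4\mu]^N$, with $\omega=\min(s,1-s)/2$. Since $e^{-\ell}\le A\le1$,
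$$\|A\|_{\ell/(\ell-1)}\le(E_xA)^{1-1/\ell}\le e\,E_xA.$$
The function $x\mapsto E_xA$ is multilinear. Its mixed derivative in the coordinates $D$ is
$$\hat A(D)\prod_{j\in D}\sqrt{\frac{s(1-s)}{s_j(1-s_j)}},\qquad s_j=s+x_j\sqrt{s(1-s)}.$$
It follows that
$$\sum_{|D|=d}\big(\partial_Dg(x)\big)^2\le(c_2\ell)^d\,g(x)^2\qquad\text{for all }d\ge1. \tag{15}$$

*The set can be replaced by its mean.* For $m\in\{1,2,3\}$, multilinearity gives the exact expansion
$$g(m\mu1_S)-g(mw)=\sum_{d\ge1}(m\mu)^d\,G_d\cdot\xi^{\otimes d}.$$
The tensor $G_d$ has entry $\partial_Dg(mw)/d!$ at each ordering of a $d$-element set $D$, and is zero elsewhere. By (15), $|G_d|^2\le(c_2\ell)^dg(mw)^2/d!$. Using (12) and $\sqrt{(2d)!}\le2^dd!$,
$$E_{\tilde\nu}(G_d\cdot\xi^{\otimes d})^2\le|G_d|^2\,|E_{\tilde\nu}\,\xi^{\otimes2d}|\le\sqrt{c_1}\,\big(2c_2\ell\sqrt{n\ln N}\big)^d\,g(mw)^2.$$
Now $\mu^2\ell\sqrt{n\ln N}=6\lambda/\sqrt{\ln N}\to0$. Summing over $d$ shows that $g(m\mu1_S)/g(mw)\to1$ in $L^2(\tilde\nu)$. Hence some $S$ in the support of $\tilde\nu$ satisfies
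$$g(m\mu1_S)=(1+o(1))\,g(mw)\qquad\text{for }m=1,2,3. \tag{16}$$

*The mean satisfies the inequality.* Let $m\in\{2,3\}$. Since $X_j$ takes only two values, we can write $(1+w_jX_j)^m=\chi_j(1+w_j'X_j)$, where
$$\chi_j=1+\tbinom m2w_j^2+O(w_j^3),\qquad w_j'=mw_j+O(w_j^2).$$
Jensen's inequality, for the probability measure proportional to $A\cdot P_0$, gives
$$g(w)^m\le g(w')\prod_j\chi_j\le e^{\binom m2|w|^2+o(1)}g(w').$$
We have $|w'-mw|=O(\mu)$. By (15), $|\nabla\ln g|\le\sqrt{c_2\ell}$ on $[0,4\mu]^N$, and $\mu\sqrt\ell\to0$. Therefore
$$g(w)^m\le e^{\binom m2\lambda e^a+o(1)}\,g(mw).$$
Since $a'>\lambda e^a$, the set in (16) is $a'$-regular. This contradicts the choice of $\tilde\nu$. ∎

### 7. Proof of Theorem 1

Let $\tau_t$ be the record after $t$ rounds. The function $A_i^{\tau_{t+1}}$ is determined by $\tau_t$ and the next word of neuron $i$. Given $\tau_t$, at most $N2^{2r}$ such functions are possible. Lemmas 1 and 4 therefore give, for fixed $a'>\lambda e^a$,
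$$P\big(S\text{ is }a\text{-regular for }\tau_t\text{ but not }a'\text{-regular for }\tau_{t+1}\big)\le(2N+3+N2^{2r})e^{-n}\le e^{-n/2}. \tag{17}$$
For the empty record, every set is $a$-regular for every $a\ge0$.

In regime A, apply (17) along a sequence with $a_0=0$ and $a_{t+1}>\lambda e^{a_t}$, chosen so that $a_T$ is as close to $u_T$ as desired.

In regime B, every $a\in(u,1]$ satisfies $a>\lambda e^a$. Apply (17) with $a'=a$ in each round. The total failure probability is at most $2re^{-n/2}\to0$.

In both regimes, then, for any fixed $a>u$ the assembly is $a$-regular for the final record with probability tending to one. If $f\ne0$, the unit vector $b=f/|f|$ is a function of that record, and
$$\frac{b\cdot1_S}{\sqrt n}=\frac{\langle f\rangle_S}{\|f\|_2}.$$
By Lemmas 1 and 2, this exceeds $e^{a/2}+\epsilon/2$ with vanishing probability. Choosing $a$ close to $u$ completes the proof. ∎

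---

# Supplementary material 2

## The evolution of the Hebbian network

Here we prove Proposition 1 and part 2 of Theorem 4. We use a leave-out argument of a kind familiar from the analysis of message passing (see Bao et al., 2023).

Put $J_{ij}=(C_{ij}-s)/\sqrt{s(1-s)N}$ and $v^t=y^t/\langle y^t\rangle$. Equation (4) becomes
$$h^{t+1}=\sqrt\kappa\,Jv^t,\qquad y_i^{t+1}=\phi(h_i^{t+1}),\qquad \phi(h)=\big[(1+h/p)_+^p\big]_{1/B}^B.$$
The function $\phi$ is nondecreasing and $B$-Lipschitz. The map $y\mapsto y/\langle y\rangle$ is $2B^3$-Lipschitz on $[1/B,B]^N$. One epoch is therefore $O(B^4\|J\|)$-Lipschitz, where $\|J\|$ is the operator norm. Since $\|J\|=O(\sqrt N)$ always, this gives the bound used in Methods.

Define
$$\hat u_{t+1}=\kappa\langle(v^t)^2\rangle\ \ge\kappa,\qquad \hat m_{t+1}=\sqrt{\kappa\lambda}\,\langle v^t\rangle_S,$$
and let $Z$ be a standard normal variable.

### 1) The inputs are Gaussian

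**Lemma 5.** *There is $c>0$ with the following property. Let $\psi$ be a deterministic function whose absolute value and Lipschitz constant are at most $2B^2$. With probability tending to one, for all $1\le t\le T_*$,*
$$\langle\psi(h^t)\rangle=E_Z\,\psi(\sqrt{\hat u_t}\,Z)+O(N^{-c}),$$
$$\langle\psi(h^t)\rangle_S=E_Z\,\psi(\hat m_t+\sqrt{\hat u_t}\,Z)+O(N^{-c}),$$
$$\max_i\big|h_i^t-\hat m_t1\{i\in S\}\big|=O\big(\sqrt{\hat u_t\ln N}\big). \tag{18}$$

*Proof.* Condition on $S$, which we may assume has size $k+O(k^{2/3})$. Then
$$J=J^0+(\sqrt\lambda/k)\,1_S1_S^{\mathsf T},$$
where $J^0$ has independent centered entries of size $O(N^{-1/2})$. Thus $\|J\|=O(1)$ outside an event of exponentially small probability (Vershynin, 2018, Theorem 4.4.5).

Partition $S$ and its complement into blocks of size $\Theta(N^{1/4})$. Fix a block $I$. Condition on the rows outside $I$, assuming that they form a matrix of norm $O(1)$.

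For $\zeta\in[1/B,B]^{I\times\{1,\dots,T_*\}}$, let $v^t(\zeta)$ be the trajectory obtained by clamping $y_i^t$ to $\zeta_{i,t}$ for $i\in I$. This family does not involve the rows in $I$, and it contains the true trajectory. It is Lipschitz in $\zeta$ with constant $B^{O(T_*)}=N^{o(1)}$. Hence $\Delta=v^t(\zeta)-v^t(\mathbf 1)$ satisfies $|\Delta|\le N^{1/8+o(1)}$.

For fixed $\zeta$ and $i\in I$, Hoeffding's inequality gives
$$P\big(|J_i^0\cdot\Delta|>N^{-1/8}\big)\le\exp(-N^{1/2-o(1)}).$$
A grid of mesh $1/N$ for $\zeta$ has $\exp(N^{1/4+o(1)})$ points. Moving to the nearest grid point changes $J_i^0\cdot\Delta$ by at most $N^{-7/8+o(1)}$. The mean part of $J_i$ contributes $O(|\Delta|/\sqrt k)$. Therefore, outside an event of superpolynomially small probability,
$$h_i^{t+1}=\sqrt\kappa\,J_i\cdot v^t(\mathbf 1)+O(N^{-1/9})\qquad\text{for all }i\in I,\ t<T_*.$$
The bound on $|\Delta|$ also shows that using $v^t(\mathbf 1)$ in place of $v^t$ changes $\hat u_{t+1}$ and $\hat m_{t+1}$ by $O(N^{-1/9})$.

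The variables $\sqrt\kappa\,J_i\cdot v^t(\mathbf 1)$, for $i\in I$, are conditionally independent. Up to the errors just noted, they have mean $\hat m_{t+1}1\{i\in S\}$ and variance $\hat u_{t+1}(1+O(\mu))$.

A sum of independent centered variables $Y_j$ is within Wasserstein distance $\sum_jE|Y_j|^3/\sum_jEY_j^2$ of the normal law with the same variance (Goldstein, 2010). Here this distance is $O(B^2/\sqrt N)$. By Hoeffding's inequality, the block average of $\psi$ is within $N^{-1/10}$ of its conditional mean, except with superpolynomially small probability.

Now average over blocks. The members of $S$ contribute only $O(B^2k/N)$ to the population average. Since $\mu$ and $k/N$ are polynomially small, the first two claims follow. Hoeffding's inequality for each single row, with failure probability $N^{-3}$, gives (18). ∎

### 2) The matched gain: proof of Proposition 1

For $|h|\le\frac12\ln B$ we have $\phi(h)=e^h\big(1+O(\ln^2B/p)\big)$. For a normal variable with bounded mean and variance, the remaining values of $h$ contribute superpolynomially little, because $\ln^2B=\ln^{4/3}N$.

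Apply Lemma 5 with $\psi=\phi$ and $\psi=\phi^2$. Starting from $\hat u_0=\hat m_0=0$, and decreasing $c$ if necessary, we obtain
$$\hat u_{t+1}=\kappa e^{\hat u_t}+O(N^{-c}),\qquad \hat m_{t+1}=\sqrt{\kappa\lambda}\,e^{\hat m_t}+O(N^{-c}). \tag{19}$$
The first relation holds while $\hat u_t$ is bounded, and the second while both variables are bounded. Over $T_*$ epochs the errors grow by at most a power of $\ln N$.

Take $\kappa=\lambda$. Both recursions then follow $u_t$, which is bounded over the epochs used in either regime. At the final epoch this gives $\langle v^2\rangle\to e^u$, $\langle v\rangle_S\to e^u$ and $\langle y\rangle\to e^{u/2}$. By (18) no neuron is clipped, and $\ln v_i=h_i-u/2+o(1)$ uniformly in $i$. Lemma 5 gives the normal limit.

By (3), the logarithm of a nonzero weight in the final epoch $t$ equals, up to a common constant,
$$\frac{h_i^t+(q-2)\,h_j^{t-1}}{q-1}+o(1).$$
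Since $\|J\|=O(1)$, any two vectors $x,x'$ with bounded complex entries satisfy
$$\frac1{sN^2}\sum_{ij}C_{ij}x_ix_j'=\langle x\rangle\langle x'\rangle+o(1).$$
The empirical characteristic function of the log-weights therefore factorizes into two Gaussian factors. Their variances add to the stated value. ∎

### 3) The gain $1/e$: proof of part 2 of Theorem 4

Take $\kappa=1/e$ and $\lambda>1/e$. The orbit of $0$ under $x\mapsto e^{x-1}$ stays below one. By (19), $\hat u_t\le2$ and $\langle y^t\rangle=O(1)$ throughout.

Since $\sqrt{\kappa\lambda}>1/e$, the function $\sqrt{\kappa\lambda}\,e^x-x$ has a positive minimum. Thus $\hat m_t$ passes any fixed level within a bounded number of epochs.

For $x\ge0$ we have $\phi(x)\ge\min(e^{x/2},B)$. Lemma 5 and the monotonicity of $\phi$ then give
$$\hat m_{t+1}\ge c'\min\big(e^{\hat m_t/2},B\big)$$
for a constant $c'>0$. After $O(\log^*N)$ further epochs, $\hat m_t\ge c'B$, and this bound persists.

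By (18), every member of $S$ then has $h_i^t\ge c'B-O(\sqrt{\ln N})$ and is at the ceiling. Every other neuron has $y_i^t\le e^{O(\sqrt{\ln N})}<B$. ∎
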